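\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Stopping Many Unknown Restless Markov Chains\\ in Exact Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CLRMR policy for networks with restless Markovian links erases the memory of a route by waiting until all $H$ of its links are in prescribed states at once. This takes time exponential in $H$. So do the known rules for stopping an unknown Markov chain exactly in its stationary distribution, when they are applied to the $H$ links jointly. We ask whether an exponential wait is necessary.

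We give a rule that watches $H$ independent chains, knowing only their state spaces, and stops at a time when their joint state is exactly stationary. Its expected duration is $O(\theta\log(H\theta))$, where $\theta$ bounds the hitting time plus the mixing time of a single chain. Its expected computation is polynomial. For many copies of any reversible chain, no rule is faster by more than an absolute constant factor. Repeating the rule cuts the process into one-dependent cycles. Independent cycles, in contrast, are exponentially long even when the dynamics are known, and we determine their least possible mean length.
\end{abstract}

\section{Introduction}\label{sec:intro}

A route, a spanning tree or a channel assignment is a set of $H$ edges that are used together. Suppose that the edges evolve as independent finite Markov chains with unknown transition matrices, and that they are \emph{restless}: an observer can neither pause nor reset them. The state in which a learner finds a structure then depends on what the learner saw and did earlier.

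Gai, Krishnamachari and Liu \cite{GKL} remove this dependence exactly. Their policy CLRMR fixes a state $\zeta^i$ for each edge and plays a structure in cycles, delimited by the times at which all of its edges are in these states simultaneously. If $\Pi$ is the joint stationary distribution, a cycle has mean length $1/\Pi(\zeta)$. Their regret bound accordingly contains the constant $1/\Pi_{\min}\ge 2^H$.

This raises a question about the product chain itself. \emph{How long must one watch $H$ unknown restless chains in order to stop at a moment when their joint state has exactly the law $\Pi$, whatever the initial state?} For known chains, $O(\log H)$ slots suffice. For unknown chains, the rule of Lov\'asz and Winkler \cite{LW} applies, but it treats the product as one chain with at least $2^H$ states. One can also compute an exact sample for each edge separately \cite{PW}. That gives a description of a stationary state, and the wait for the network to enter that state is again exponential. We know of no earlier rule that is subexponential in $H$.

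We show that logarithmic time suffices. Our rule, ESRC (Exact Stopping of Restless Chains), stops after $O(\theta\log(H\theta))$ slots on average. Here $\theta$ is the largest sum of the hitting time and the mixing time of one edge. The rule is not given $\theta$, and the chains need not be identical or reversible. For $H$ copies of any chain the order $\log H$ is optimal, and for any reversible chain so is the coefficient $\theta$, up to an absolute constant.

We also identify the source of the exponential cost in CLRMR. Any division of the product chain into i.i.d.\ cycles has mean cycle length at least $\prod_i 1/\beta(P^i)$, for an explicit quantity $\beta(P^i)$ that is below one unless edge $i$ is memoryless. This bound is attained. ESRC lets each cycle depend on its immediate neighbors, and this reduces the length from exponential to logarithmic.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:form} states the problem. Section \ref{sec:design} describes ESRC, and Section \ref{sec:analysis} proves the upper and lower bounds. Section \ref{sec:app} returns to cycles and to learning, and Section \ref{sec:concl} lists what remains open.

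\section{Related Work}\label{sec:related}

Three lines of work bear on the question: a) regeneration and its use in bandits, b) exact sampling from unknown chains, and c) exact simulation from unknown coins.

\subsection{Regeneration and restless bandits}

Tekin and Liu \cite{TL} used regenerative cycles to learn with independent restless arms. CLRMR \cite{GKL} combines this idea with the combinatorial policy of \cite{GKJ}, and it is this combination that calls for regenerating a product chain. Liu, Liu and Zhao \cite{LLZ} use growing epochs instead, which bound the effect of the initial state without removing it.

For a known chain, splitting \cite{Num,AN,MTY} gives i.i.d.\ cycles from a minorization, and strong stationary times \cite{AD} stop the chain in equilibrium. One-dependent cycles were studied by Sigman \cite{Sig}. The logarithmic growth of the mixing time of a product is classical; see \cite{BLY}.

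\subsection{Exact sampling from unknown chains}

Asmussen, Glynn and Thorisson \cite{AGT} showed that exact sampling is possible when only the number of states is known. The closest work to ours is that of Lov\'asz and Winkler \cite{LW}, whose stopping rule takes time polynomial in the maximal hitting time. Propp and Wilson \cite{PW} obtain an exact sample within a constant multiple of the cover time. We use their sampler on individual edges. For the product chain, both the hitting time and the cover time are exponential in $H$.

Crank and Fill \cite{CF} proved that an exact sample from one trajectory of an unknown chain cannot be made independent of the running time. Strong stationary times are therefore unavailable in our setting. Mixing times can be estimated from a trajectory \cite{Hsu,WK}, but a rule that trusts such an estimate is only approximately stationary.

\subsection{Exact simulation from unknown coins}

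Our estimator follows the Bernstein polynomial approach to Bernoulli factories \cite{KO,NP}. It also uses Huber's linear factory \cite{Huber} and the randomized evaluation of a telescoping series \cite{GR}. As in \cite{Huber}, correctness is proved by showing that a changing target is a martingale. Making an approximate sampler exact through a rare and costly correction is a known idea; G\"obel \emph{et al.}\ \cite{GLMP} use it for chains with known transitions. Here the correction is unknown, and it must be carried out by waiting for chains that keep moving.

\section{Problem Formulation}\label{sec:form}

Time is slotted, $t=0,1,\dots$. For $1\le i\le H$, let $X^i(t)$ be an irreducible aperiodic Markov chain on a known finite set $S^i$, with $2\le|S^i|\le S_{\max}$. Its transition matrix $P^i$ and stationary distribution $\pi^i$ are unknown. Given their initial states, the chains are independent. Write $X=(X^1,\dots,X^H)$ and $\Pi=\bigotimes_i\pi^i$. For a set $J$ of indices, write $\pi_J=\bigotimes_{i\in J}\pi^i$.

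A \emph{rule} is a randomized stopping time $T$ for $X$ whose definition does not involve the matrices. It is \emph{exact} if, for all such matrices and every initial state, $T$ is almost surely finite and $X(T)$ has law $\Pi$.

For one irreducible matrix $P$ on a set $S$ of size $s$, let $\tau_y=\min\{t\ge1:X(t)=y\}$ and $h=\max_{x,y}\E_x\tau_y$. Kac's formula $\E_y\tau_y=1/\pi(y)$ gives $1/\pi(y)\le h$ and $s\le h$. If $P$ is aperiodic, let $\tmix$ be the first $t$ at which every row of $P^t$ is within total variation distance $1/4$ of $\pi$. The distance at time $j\tmix$ is then at most $2^{-j}$ \cite{LP}. Put
\[
\theta(P)=h+\tmix,\qquad \theta=\max_i\theta(P^i).
\]

Our goal is an exact rule with small $\E T$. When counting computation, we charge one operation for real arithmetic or for tossing a coin of computed bias. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

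\section{Policy Design}\label{sec:design}

The natural approach is to test whether every chain appears to mix quickly, wait a little longer, and stop. This leaves a small bias, and there are two obstacles to removing it.

(1) The bias depends on the unknown matrices, and a slow chain can pass any test by chance.

(2) Correcting the bias means stopping more often in certain joint states, but we cannot afford to wait for a prescribed joint state.

For the first obstacle, we design a test for which the bias, weighted by the probability of passing, is small for \emph{every} matrix. This uniformity yields an unbiased estimate of the weighted bias that is small with probability one.

For the second, we expand the joint bias over subsets $J$ of the chains. The term of $J$ can be cancelled by prescribing final states for the chains in $J$ alone. We say that these chains are \emph{pinned}. Pins will be so rare that the wait for them is short on average.

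The rule works in rounds. Each round has a scale $\ell\ge16S_{\max}$, a power of two, and uses the parameters
\begin{equation}\label{eq:par}
r=\lceil K\ln(H\ell)\rceil,\qquad n=\ell r,\qquad \epsilon=(H\ell)^{-8},\qquad \eta=e^{-r/6144}.
\end{equation}
We fix the absolute constant $K$ so large that, for all $H\ge1$ and $\ell\ge32$,
\begin{equation}\label{eq:K}
r>2048\qquad\text{and}\qquad 2^{19}n^3\eta\le\epsilon .
\end{equation}
Let $I=\{z\in\mathbb{C}:|z|=1,\ |z-1|\ge1/(16\ell)\}$. Fix a set $\Omega\subset I$ of at most $7n$ points such that every point of $I$ is within $1/n$ of $\Omega$.

A path $x_0,\dots,x_n$ of one chain \emph{passes the test} if it meets two conditions.
\begin{itemize}
\item[(T1)] Consider the $r$ segments $[k\ell/16,(k+1)\ell/16]$, $0\le k<r$. For every pair $(x,x')\in S^2$, at least $r/2$ segments contain a visit to $x$ and a strictly later visit to $x'$.
\item[(T2)] Let $\sigma_1,\sigma_2,\dots$ be the gaps between successive visits to $x_0$ at times before $n$, and let $W(z)=\sum_j(1-z^{\sigma_j})$. Then $|W(z)|\ge r/128$ for all $z\in\Omega$.
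\end{itemize}
The first condition guards against long hitting times, and the second against nearly periodic behavior.

Let $A$ be the event that the test is passed, and $A_{xx'}\supseteq A$ the event that (T1) holds for the pair $(x,x')$. Let $A^y=A\cap\{X(2n)=y\}$. The weighted bias of a chain started at $o$ is
\begin{equation}\label{eq:g}
g(P;o,y)=\frac{\PP_o(A^y)}{\pi(y)}-\PP_o(A).
\end{equation}
Note that $\sum_y\pi(y)g(P;o,y)=0$.

Algorithm \ref{alg} gives the rule and Table \ref{tab} its notation. The two subroutines in line \ref{line:sub} are supplied by Lemma \ref{lem:PW} and Theorem \ref{thm:one}. Both use only observations made after they are called.

\begin{algorithm}[ht]
\caption{Exact Stopping of Restless Chains (ESRC)}\label{alg}
\begin{algorithmic}[1]
\State $D:=\emptyset$; $\ell:=$ the least power of two that is at least $16S_{\max}$;
\Loop
\State Set $r,n,\epsilon$ by (\ref{eq:par}); $U:=\{1,\dots,H\}\setminus D$;
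\State Form $J\subseteq U$ by including each index independently with probability $\epsilon$;
\State Wait $2n$ slots, and then, if necessary, until $X^i=z_i$ for all $i\in D$ simultaneously;\label{line:wait}
\State Let $t$ be the current time; $o_i:=X^i(t-2n)$ for $i\in U$;
\If{$X^i(t-2n),\dots,X^i(t-n)$ passes the test for every $i\in U\setminus J$}
\State If $J=\emptyset$, \textbf{stop} with $T:=t$;
\Repeat
\State For each $i\in J$ in turn, draw $z_i\sim\pi^i$ and then an unbiased estimate $\hat g_i\in[-\epsilon,\epsilon]$ of $g(P^i;o_i,z_i)$;\label{line:sub}
\Until{a coin of bias $\frac12\big(1-\prod_{i\in J}\frac{1-\epsilon}{\epsilon}\hat g_i\big)$ lands heads;}
\State $D:=D\cup J$;
\EndIf
\State $\ell:=2\ell$;
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering\normalsize
\begin{tabular}{|ll|}
\hline
$\ell$, $n$: & scale of the round and length of the tested path\\
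$D$, $U$: & pinned chains and free chains\\
$z_i$: & state in which the pinned chain $i$ must be stopped\\
$J$: & chains selected for correction in this round\\
$\epsilon$: & selection probability, and bound on the estimates\\
\hline
\end{tabular}
\caption{Notation for Algorithm \ref{alg}}\label{tab}
\end{table}

\section{Analysis of the Stopping Rule}\label{sec:analysis}

We begin with the facts needed about a single chain.

\begin{theorem}\label{thm:one}
Let $P$ be irreducible and aperiodic on $s\le\ell/16$ states, and let $o,y\in S$.

(a) If $\ell\ge512\,\theta(P)$, then $\PP_o(A)\ge1-\epsilon$.

(b) At every scale there is a procedure, not depending on $P$, that watches the chain from an arbitrary state and returns $\hat g\in[-\epsilon,\epsilon]$ with $\E\hat g=g(P;o,y)$. On average it uses at most $Cn^4s^3h$ slots and $(H\ell)^Ch$ operations.
\end{theorem}

Our proofs rely on two published results and four further lemmas.

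\begin{lemma}[Propp and Wilson \cite{PW}]\label{lem:PW}
There is an algorithm that knows only $S$, watches an irreducible chain from an arbitrary state, and outputs a state with law $\pi$. Its expected number of observations is at most a constant times the cover time, and hence at most $Csh$. Its work per observation is polynomial in $s$.
\end{lemma}

\begin{lemma}[Theorem 1 of \cite{Huber}]\label{lem:Huber}
Given $b>1$, $\delta\in(0,1)$ and a coin of unknown bias $p$ with $bp\le1-\delta$, one can simulate a coin of bias $bp$ using at most $9.5\,b/\delta$ tosses on average.
\end{lemma}

The next lemma collects standard estimates.

\begin{lemma}\label{lem:std}
Let $P$ be irreducible. For all states $x,y$, integers $p,u\ge1$ and $0\le\alpha<1/h$,
\begin{gather}
\E_x\tau_y^p\le p!\,h^{p-1}\E_x\tau_y,\qquad
\E_xe^{\alpha\tau_y}\le1+\frac{\alpha\,\E_x\tau_y}{1-\alpha h},\qquad
\PP_x(\tau_y>u)\le2e^{-u/(2h)},\label{eq:mom}\\
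\sum_{t<u}P^t(x,y)\le\pi(y)(u+h).\label{eq:green}
\end{gather}
If $P$ is also aperiodic, then
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\big|P^t(x,y)/\pi(y)-1\big|\le4\,\theta(P).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $\tau_y^p\le p\sum_{0\le k<\tau_y}(\tau_y-k)^{p-1}$. The Markov property and induction give the first bound in (\ref{eq:mom}). Summing the exponential series gives the second, and $\alpha=1/(2h)$ gives the third.

The left side of (\ref{eq:green}) is largest for $x=y$. In that case, by Wald's identity, it equals $\pi(y)$ times the mean time of the first visit to $y$ at or after $u$. This mean is at most $u+h$.

Finally, take $u=\tmix$. For $j\ge0$,
\[
\sum_{t<u}|P^{ju+t}(x,y)-\pi(y)|\le\sum_{x'}|P^{ju}(x,x')-\pi(x')|\sum_{t<u}P^t(x',y)\le2^{1-j}\pi(y)\theta(P).
\]
Summing over $j$ proves (\ref{eq:sum}).
\end{IEEEproof}

For a chain started at $o$, write $m=\E_o\tau_o$, $F(z)=\E_oz^{\tau_o}$ and $\kappa(z)=|1-F(z)|/m$.

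\begin{lemma}\label{lem:test}
(a) If $P$ is irreducible, then $\min_{x,x'}\PP_o(A_{xx'})\le2^{-r}(\ell/h)^{r/2}$. If $P$ is reducible, this minimum is zero.

(b) If $P$ is irreducible, $h\le\ell$ and $|z|=1$, then with probability at least $1-6\eta$,
\[
n\kappa(z)/4-r/512-2\ \le\ |W(z)|\ \le\ 3n\kappa(z)+r/512+5 .
\]
\end{lemma}

\begin{IEEEproof}
(a) Let $(x,x')$ minimize $q=\PP_x(\tau_{x'}\le\ell/16)$. Given the past, a segment contains $x$ followed by $x'$ with probability at most $q$. Hence $\PP_o(A_{xx'})\le2^rq^{r/2}$. If $P$ is reducible, then $q=0$. Otherwise, repeated trials of length $\ell/16$ show that $qh\le\ell/16$.

(b) Continue the chain forever, so that the gaps $\sigma_j$ are i.i.d. Let $N_o=\min\{k:\sigma_1+\dots+\sigma_k\ge n\}$ and $Y_j=1-z^{\sigma_j}$. Then $W(z)=\sum_{j<N_o}Y_j$.

For $\alpha=1/(4h)$, (\ref{eq:mom}) gives $\E e^{\alpha\sigma_1}\le e^{4\alpha m/3}$ and $\E e^{-\alpha\sigma_1}\le1-\alpha m+\alpha^2mh\le e^{-3\alpha m/4}$. By Chernoff's bound,
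\begin{equation}\label{eq:N}
n/(2m)\le N_o\le2n/m+1
\end{equation}
except with probability $2e^{-n/(12h)}\le2\eta$.

Put $\psi=\E Y_1=1-F(z)$. Then $|Y_j|\le2$ and $\E|Y_j|^2=2\,\mathrm{Re}\,\psi\le2|\psi|$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the sequence
\[
\exp\Big(\tfrac18\Big[\mathrm{Re}\Big(u\sum_{j\le k}(Y_j-\psi)\Big)-\tfrac14k|\psi|\Big]\Big),\qquad k\ge0,
\]
is a supermartingale for each $u\in\{\pm1,\pm\ii\}$. By the maximal inequality, the four square brackets stay below $r/768$ for all $k$, except with probability $4\eta$. In that case
\[
\Big|\sum_{j\le N_o}Y_j-N_o\psi\Big|\le\sqrt2\,\big(N_o|\psi|/4+r/768\big)\le N_o|\psi|/2+r/512 .
\]
Combine this with (\ref{eq:N}), $|\psi|\le2$ and $|Y_{N_o}|\le2$.
\end{IEEEproof}

The following bound holds however slowly the chain mixes. Its third case is a quantitative form of Kendall's renewal theorem; compare \cite{Bax}.

\begin{lemma}\label{lem:sound}
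For every irreducible $P$ and all $o,y$, we have $|g(P;o,y)|\le2^{15}\ell^3\eta\le\epsilon/16$.
\end{lemma}

\begin{IEEEproof}
By the Markov property,
\begin{equation}\label{eq:g2}
g=\E_o\big[\one_A\,\big(P^n(X(n),y)/\pi(y)-1\big)\big].
\end{equation}
In particular $|g|\le h\,\PP_o(A)$.

\emph{Case 1: $h>\ell$.} Lemma \ref{lem:test}(a) gives $|g|\le\ell2^{-r}$.

\emph{Case 2: $h\le\ell$, and $\kappa(z)<2^{-10}/\ell$ for some $z\in I$.} The function $W$ is $n$-Lipschitz on the unit circle, so $|W(z)|\ge r/128-1$ on $A$. The upper bound in Lemma \ref{lem:test}(b) is at most $5r/1024+5$, which is smaller because $r>2048$. Thus $|g|\le6\ell\eta$.

\emph{Case 3: $h\le\ell$, and $\kappa\ge2^{-10}/\ell$ on $I$.} Let $\alpha=2^{-12}/\ell$. Consider $z=e^w$, where $w=a+\ii\omega$, $0\le a\le\alpha$, and $\omega$ is the principal argument. If $e^{\ii\omega}\in I$, then (\ref{eq:mom}) gives
\[
|1-F(z)|\ge|1-F(e^{\ii\omega})|-(\E_oe^{\alpha\tau_o}-1)\ge4\alpha m-2\alpha m=2\alpha m .
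\]
Otherwise $|w|\le1/(4\ell)$, and
\[
|F(z)-1-mw|\le\sum_{p\ge2}|w|^pmh^{p-1}\le m|w|/3 .
\]
Also $|F|<1$ in the open unit disc. So the only zero of $1-F$ in $|z|\le e^\alpha$ is the simple zero at $1$, and $|1-F|\ge2\alpha/3$ on $|z|=e^\alpha$.

Decomposing a path at its visits to $o$ gives, for $|z|<1$,
\[
\sum_{t\ge0}\big(P^t(x,y)-\pi(y)\big)z^t=G_x(z)+\frac{F_x(z)G_o(z)}{1-F(z)}-\frac{\pi(y)}{1-z},
\]
where $F_x(z)=\E_xz^{\tau_o}$ and $G_x(z)=\E_x\sum_{t<\tau_o}z^t\one\{X(t)=y\}$. By (\ref{eq:mom}), these functions are analytic for $|z|<e^{1/h}$, with $|F_x|\le2$ and $|G_x|\le2h$ for $|z|\le e^\alpha$. The poles at $1$ cancel, because $G_o(1)=m\pi(y)$.

On $|z|=e^\alpha$ the right side has modulus at most $2h+6h/\alpha+1/\alpha\le2^{15}\ell^2$. Cauchy's estimate gives $|P^n(x,y)-\pi(y)|\le2^{15}\ell^2e^{-r/4096}$ for all $x$. Now use (\ref{eq:g2}) and $1/\pi(y)\le\ell$.
\end{IEEEproof}

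A \emph{table of size $M$} consists of $M$ independent draws from each row of $P$. We write $\hat P$ for its empirical transition matrix. A table can be collected in at most $2Msh$ slots on average, by repeatedly waiting for a state and recording its successor. Below, $\|\cdot\|$ is the supremum norm over all stochastic matrices on $S$.

\begin{lemma}\label{lem:poly}
Let $\phi$ be a real polynomial of degree at most $d$ in the matrix entries, and let $f(P)=\E\phi(\hat P)$ for a table of size $M=16d^4s^2$. Then $\|\phi\|\le2\|f\|$.
\end{lemma}

\begin{IEEEproof}
Markov's polynomial inequality states that $|q'|\le2d^2\max_{[0,1]}|q|$ on $[0,1]$ when $\deg q\le d$. Apply it on the segment from a stochastic matrix $R$ to another one, $Q$. The derivative of $\phi$ at $R$ along $Q-R$ is then at most $2d^2\|\phi\|$ in absolute value. By subtraction, the derivative along a difference $Q-Q'$ of stochastic matrices is at most $4d^2\|\phi\|$.

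Let $\delta$ be the largest total variation distance between corresponding rows of $\hat P$ and $P$. Then $\hat P-P=\delta(Q-Q')$ for some stochastic $Q,Q'$, so $|\phi(\hat P)-\phi(P)|\le4d^2\delta\|\phi\|$. By Cauchy--Schwarz, each row has mean squared distance at most $s/(4M)$. Hence $\E\delta\le s/(2\sqrt M)=1/(8d^2)$, and $\|f-\phi\|\le\|\phi\|/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:one}]
(a) Given the past, a segment fails for a given pair with probability at most $2h/(\ell/16)\le1/16$. So (T1) fails with probability at most $s^22^r16^{-r/2}=s^22^{-r}$.

For $|z|<1$, the renewal equation reads
\[
\frac{m}{1-F(z)}=\frac1{1-z}+\sum_{t\ge0}\Big(\frac{P^t(o,o)}{\pi(o)}-1\Big)z^t .
\]
Let $z$ tend to a point of $I$. By (\ref{eq:sum}), $1/\kappa\le16\ell+4\theta(P)\le17\ell$ on $I$. The lower bound in Lemma \ref{lem:test}(b) is therefore at least $r/68-r/512-2\ge r/128$. A union bound over $\Omega$ gives $\PP_o(A^c)\le s^22^{-r}+42n\eta\le\epsilon$.

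(b) \emph{Decomposition.} Run one path from $o$, which determines $A$ and $A^y$. Run an independent path from $y$, and let $\tau$ be its return time. Put $w_j=\min(\tau,2^jn)-\min(\tau,2^{j-1}n)$. Since $\E\tau=1/\pi(y)$,
\[
g=f+\sum_{j\ge1}f_j,\qquad f=\E\big[\one_{A^y}\min(\tau,n)-\one_A\big],\qquad f_j=\E[\one_{A^y}w_j].
\]
The experiment defining $f$ uses $3n$ transitions. The one defining $f_j$ uses $d_j=(2+2^j)n$ transitions. Both make sense for every stochastic matrix.

Let $u_j(P)=\min_{x,x'}\PP_o(A_{xx'})\,\E w_j$, so that $0\le f_j\le u_j$. We claim that
\begin{equation}\label{eq:u}
\|u_j\|\le2\ell\eta\,8^{-j}\le8^{-j}\epsilon/16 .
\end{equation}
For reducible matrices $u_j=0$. Otherwise, (\ref{eq:mom}) gives
\[
\E w_j\le h\,\PP(\tau>2^{j-1}n)\le2h\exp\big(-2^jn/(4h)\big).
\]
If $h\le\ell$, the claim follows from $2^j\ge1+j$. If $h=v\ell$ with $v>1$, then Lemma \ref{lem:test}(a) and $e^{-x}\le6/x^3$ give
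\[
u_j\le2^{-r}v^{-r/2}\cdot2v\ell\cdot6\Big(\frac{4v}{2^jr}\Big)^3\le2\ell\,2^{-r}8^{-j}.
\]
This proves (\ref{eq:u}). Together with Lemma \ref{lem:sound}, it gives $|f|\le\epsilon/8$ on irreducible matrices. These are dense and $f$ is a polynomial, so $\|f\|\le\epsilon/8$.

\emph{Running an experiment on a table.} An experiment with $d\le M$ transitions can be run by drawing table entries uniformly without replacement. Averaged over the table, its outcome has the correct law under $P$. Given the table, an outcome with $k_{xx'}$ transitions from $x$ to $x'$ has probability
\begin{equation}\label{eq:wor}
\prod_x\frac{\prod_{x'}\big(M\hat P(x,x')\big)_{k_{xx'}}}{(M)_{k_x}},\qquad k_x=\sum_{x'}k_{xx'},
\end{equation}
where $(a)_k=a(a-1)\cdots(a-k+1)$. This is a polynomial of degree $d$ in $\hat P$. It equals $\Lambda$ times the probability of the outcome under the matrix $\hat P$, where $0\le\Lambda\le(1-d/M)^{-d}$.

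\emph{Estimating $f$.} Collect a table of size $16(3n)^4s^2$. Let $v$ be the conditional mean, given the table, of $\one_{A^y}\min(\tau,n)-\one_A$. Then $\E v=f$ for every stochastic matrix. By (\ref{eq:wor}) and Lemma \ref{lem:poly}, $|v|\le\epsilon/4$ for every table.

We need not compute $v$. Each independent rerun on the same table gives a value in $[-n,n]$ with mean $v$, and hence a coin of bias $(1+v/n)/2$. Let $\delta=\epsilon/(2n)$. Use Lemma \ref{lem:Huber} to multiply this bias by $2/(1+\delta)$; the result is at most $1-\delta/4$. Exchange heads and tails, and then multiply by $(1+\delta)/(2\delta)$. The final coin has bias $1/2-v/\epsilon\le3/4$.

Return $-\epsilon/2$ on heads and $\epsilon/2$ on tails. This estimate has mean $f$. It takes $O(\delta^{-2})$ reruns on average and needs no further observations.

\emph{Estimating $\sum_jf_j$.} Choose $j\ge1$ with probability $p_j=7\cdot8^{-j}$, and collect a table of size $2d_j^2$, so that $\Lambda\le2$. If $u_j(\hat P)=0$, return zero. Otherwise let $(x,x')$ attain the minimum in $u_j(\hat P)$. Draw the two paths from their law under $\hat P$, reweighted by $\one_{A_{xx'}}w_j/u_j(\hat P)$, and return
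\[
u_j(\hat P)\,\Lambda\,\one_{A^y}/p_j .
\]
Since $A^y\subseteq A_{xx'}$, the mean given $j$ and the table is $\E_{\hat P}[\Lambda\one_{A^y}w_j]/p_j$. The mean given $j$ is therefore $f_j/p_j$. By (\ref{eq:u}), the value returned lies in $[0,\epsilon/2]$.

The weights and the reweighted paths are obtained by backward recursion. For the first path, track the time, the state, the number of successful segments and the progress within the current segment. For the second, track the time and the state until the return to $y$. This takes at most $4^jn^C$ operations.

Let $\hat g$ be the sum of the two estimates. It is unbiased and lies in $[-\epsilon,\epsilon]$. The cost bounds follow from the table sizes and $\sum_jp_j4^j<\infty$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
ESRC is exact. From every initial state,
\[
\E T\le C\,\theta\ln(H\theta),
\]
and the expected number of operations is at most $(H\theta)^C$.
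\end{theorem}

\begin{IEEEproof}
Number the rounds $k=0,1,\dots$, with parameters $\ell_k$ and $n_k$. Let $\mathcal F_k$ be the history at the start of round $k$. Within a round, abbreviate $g_i(y_i)=g(P^i;o_i,y_i)$.

\emph{Law of the pins.} Each subroutine in line \ref{line:sub} has its stated law or mean conditionally on everything before it. So one pass of the repeat loop proposes and accepts $y$ with probability $\rho_J(y)/2$, where
\begin{equation}\label{eq:rho}
\rho_J(y)=\pi_J(y)\Big(1-\prod_{i\in J}\frac{1-\epsilon}{\epsilon}g_i(y_i)\Big)\le2\pi_J(y).
\end{equation}
Each $g_i$ has mean zero under $\pi^i$, so $\rho_J$ sums to one. The loop therefore makes two passes on average, and its output has law $\rho_J$. Since $\E|J|\le H\epsilon$, its expected duration in a round is at most $CH\epsilon\,\ell^7r^4\theta\le C\theta$.

\emph{Length of a round.} Put $V_k=\prod_{i\in D}4/\pi^i(z_i)\ge1$ at the start of round $k$, and $V_k=0$ if the rule has already stopped.

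Suppose $D\ne\emptyset$, and let $x$ be any joint state. By (\ref{eq:sum}), for each $i\in D$ at most $8\theta$ times $u$ satisfy $(P^i)^u(x_i,z_i)<\pi^i(z_i)/2$. Some $u\in[1,9\theta|D|]$ thus satisfies the reverse inequality for all $i\in D$. At that time all pins are met with probability at least $2^{-|D|}\pi_D(z_D)$. Repeating this trial shows that they are met within $9\theta|D|2^{|D|}/\pi_D(z_D)\le9\theta V_k$ slots on average. Hence, for any $D$,
\begin{equation}\label{eq:round}
\E[\text{length of round }k\mid\mathcal F_k]\le C(n_k+\theta)V_k .
\end{equation}

\emph{Total time.} Given $\mathcal F_k$, the time $t$ reached in line \ref{line:wait} depends only on the pinned chains. Conditionally on $\mathcal F_k$, $t$ and $(o_i)_{i\in U}$, the free chains on $[t-2n,t]$ are therefore independent Markov paths started at the $o_i$. They are also independent of $J$.

Let $q_k$ be the probability, given $\mathcal F_k$, that some tested path fails. By (\ref{eq:rho}), pinning $J$ multiplies $V_k$ by a factor of mean at most $2(4S_{\max})^{|J|}$. So
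\[
\E[V_{k+1}\mid\mathcal F_k]\le V_k\Big(q_k+2\big((1+4S_{\max}\epsilon)^H-1\big)\Big)\le V_k\,(q_k+\ell_k^{-7}).
\]
It follows that $\E V_k\le2$ for all $k$.

Let $k^*$ be the first round with $\ell_k\ge512\theta$. Since $\ell_0\le32\theta$, we have $\ell_{k^*}\le1024\theta$. For $k\ge k^*$, Theorem \ref{thm:one}(a) gives $q_k\le H\epsilon\le\ell_k^{-7}$, and therefore
\begin{equation}\label{eq:decay}
\E V_{k+1}\le2\ell_k^{-7}\,\E V_k .
\end{equation}
Summing (\ref{eq:round}), and using $2n_k\le n_{k+1}\le4n_k$, we obtain
\[
\E T\le C\big(n_{k^*}+(k^*+1)\theta\big)\le C\theta\ln(H\theta).
\]
Round $k$ takes at most $(H\ell_k)^C\theta\,\E V_k$ operations on average. The decay in (\ref{eq:decay}) is faster than geometric, so the total is at most $(H\theta)^C$.

\emph{Exactness.} Define the target $\nu_k=\delta_{z_D}\otimes\pi_U$ at the start of round $k$, and $\nu_k=\delta_{X(T)}$ once the rule has stopped. We show that $\nu_k$ is a martingale.

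Condition again on $\mathcal F_k$, $t$ and $(o_i)_{i\in U}$. Let $a_i$ be the probability that the path of chain $i$ passes the test, and let $q$ be the probability that some tested path fails. By (\ref{eq:g}), chain $i$ passes and is in state $y_i$ at time $t$ with probability $\pi^i(y_i)(a_i+g_i(y_i))$.

In every outcome of the round, the coordinates in $D$ keep the target $\delta_{z_D}$. On the coordinates in $U$, the expected new target has the following density with respect to $\pi_U$:
\[
q+(1-\epsilon)^{|U|}\prod_{i\in U}\big(a_i+g_i(y_i)\big)
+\sum_{\emptyset\ne J\subseteq U}\epsilon^{|J|}(1-\epsilon)^{|U|-|J|}\Big(\prod_{i\in U\setminus J}a_i\Big)\Big(1-\prod_{i\in J}\frac{1-\epsilon}{\epsilon}g_i(y_i)\Big).
\]
The three terms correspond to a failed test, to stopping, and to pinning. Expand the product in the second term. Each nonempty $J$ contributes
\[
(1-\epsilon)^{|U|}\prod_{i\in U\setminus J}a_i\prod_{i\in J}g_i(y_i),
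\]
and the third term subtracts exactly this quantity. The density thus does not depend on $y$. Being a probability density, it equals one.

So $\E\nu_k=\nu_0=\Pi$ for all $k$. Since $T$ is finite, $\nu_k\to\delta_{X(T)}$ almost surely. By bounded convergence, $X(T)$ has law $\Pi$.
\end{IEEEproof}

Next we show that the duration in Theorem \ref{thm:main} has the right order. For an irreducible aperiodic $P$, let $\lambda$ be the largest modulus of an eigenvalue other than $1$. Let $\varrho_v$ be the spectral radius of $P$ with row and column $v$ deleted, and put
\[
\Gamma=\max\{\lambda^2,\ \max_v\varrho_v\}<1 .
\]
We have $\Gamma>0$. Otherwise every simple cycle of $P$ would contain all states, and $P$ would be periodic.

\begin{theorem}\label{thm:lower}
Fix $P$, and run any exact rule on $H$ copies of $P$. As $H\to\infty$,
\[
\max_x\E_xT\ge(1-o(1))\,\frac{\ln H}{\ln(1/\Gamma)} .
\]
If $P$ is reversible, then $1/\ln(1/\Gamma)\ge c\,\theta(P)$. For large $H$, ESRC is then optimal up to an absolute constant factor.
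\end{theorem}

\begin{IEEEproof}
Fix $0<\xi<1$ and let $u=\lfloor(1-\xi)\ln H/\ln(1/\Gamma)\rfloor$, so that $H\Gamma^u\ge H^\xi$. It suffices to find initial states for which $\PP(T\le u)\to0$.

Suppose $\Gamma=\lambda^2$. We use the standard eigenfunction statistic \cite{LP}. Take an eigenfunction $\phi$ for an eigenvalue of modulus $\lambda$, scaled so that $\max|\phi|=\phi(x)=1$, and start every chain at $x$. At each time $t\le u$, the average $\Phi=H^{-1}\sum_i\phi(X^i)$ has a mean of modulus at least $\lambda^u$. Under $\Pi$ its mean is zero. Its variance is at most $1/H$ in both cases. By exactness and Chebyshev's inequality,
\[
\PP(T\le u)\le\Pi\big(|\Phi|\ge\lambda^u/2\big)+\sum_{t\le u}\PP\big(|\Phi(t)|<\lambda^u/2\big)\le\frac{4(u+2)}{H\Gamma^u}\to0 .
\]

Suppose $\Gamma=\varrho_v$. As for a single unknown chain \cite{PW}, every chain must visit $v$ by time $T$. Indeed, suppose that with probability $p>0$ chain $i$ does not. Replace row $v$ of $P^i$ by the row that stays at $v$ with probability $1-\delta$ and otherwise follows $P$. This leaves $p$ unchanged. But $\pi^i(v)\to1$ as $\delta\to0$, which contradicts exactness.

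Start every chain at a state $x\ne v$ that maximizes a nonnegative right eigenvector for $\varrho_v$. Then $\PP_x(\tau_v>u)\ge\Gamma^u$, so $\PP(T\le u)\le(1-\Gamma^u)^H\to0$.

Now let $P$ be reversible. If $s\ge3$, choose $v$ with $\pi(v)\le1/3$; the Rayleigh quotient of the indicator of $S\setminus\{v\}$ gives $\varrho_v\ge1/2$. If $s=2$, then $\lambda\ge1-2\max_v\varrho_v$. In both cases $\Gamma\ge1/9$, so $\ln(1/\Gamma)\le9(1-\Gamma)$. It remains to show that $\theta(P)\le C/(1-\Gamma)$.

By self-adjointness, the stationary chain avoids $v$ at times $0,\dots,t$ with probability at most $\varrho_v^t$. Its mean hitting times, counted from time zero, are thus at most $1/(1-\Gamma)$. The maximal hitting time is at most twice the largest of these \cite[Lemma 10.2]{LP}. Hence $h\le1+2/(1-\Gamma)$.

Let $k=\lceil h\rceil$. Since $P^{2t}(x,x)$ is nonincreasing in $t$, (\ref{eq:green}) gives $P^{2k}(x,x)\le3\pi(x)$. By the spectral decomposition,
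\[
4\,\|P^{k+t}(x,\cdot)-\pi\|_{\mathrm{TV}}^2\le P^{2k+2t}(x,x)/\pi(x)-1\le2\Gamma^t .
\]
So $\tmix\le k+\lceil\ln8/(1-\Gamma)\rceil$, as required.
\end{IEEEproof}

Finally, we show that cycles of the kind used by CLRMR cannot be made short. Define
\[
\beta(P)=\max\Big\{\sum_xu(x)\sum_yv(y)\ :\ u,v\ge0,\quad u(x)v(y)\le\pi(x)P(x,y)\ \text{ for all }x,y\Big\}.
\]
The maximum is attained, by compactness after normalizing $\sum_yv(y)=1$. It is less than one unless all rows of $P$ are equal.

\begin{theorem}\label{thm:iid}
Let $T_0<T_1<\cdots$ be any random times such that the cycles $(X(t):T_{k-1}\le t<T_k)$ are i.i.d. Their mean length is at least $\prod_{i=1}^H1/\beta(P^i)$. If the matrices are known, this value can be attained.
\end{theorem}

\begin{IEEEproof}
Let $\mathbf P=\bigotimes_iP^i$, and suppose the mean length $m$ is finite. Let $u$ and $v$ be the laws of the last and first states of a cycle. By the law of large numbers, transitions from $x$ to $y$ that cross a cycle boundary occur at rate $u(x)v(y)/m$. All transitions from $x$ to $y$ occur at rate $\Pi(x)\mathbf P(x,y)$. Hence $1/m\le\beta(\mathbf P)$.

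We claim that $\beta$ is multiplicative. Products of feasible pairs are feasible, which gives one inequality. Conversely, let $(u,v)$ be feasible for $P^1\otimes P^2$, and let $\bar u,\bar v$ be their sums over the second coordinate. Fixing $x_1,y_1$ and applying the definition of $\beta(P^2)$ gives
\[
\bar u(x_1)\bar v(y_1)\le\pi^1(x_1)P^1(x_1,y_1)\,\beta(P^2).
\]
So $\sum u\sum v\le\beta(P^1)\beta(P^2)$. By induction, $\beta(\mathbf P)=\prod_i\beta(P^i)$.

For equality, use splitting \cite{Num,MTY}. Take an optimal pair for $\mathbf P$ with $\sum v=1$. Mark each transition from $x$ to $y$ with probability $u(x)v(y)/(\Pi(x)\mathbf P(x,y))$. After a mark, the new state has law $v$ independently of the past. Marks occur at rate $\beta(\mathbf P)$.
\end{IEEEproof}

\section{Applications}\label{sec:app}

\subsection{Short cycles for a network structure}

Restart ESRC whenever it stops, and let $T_1<T_2<\cdots$ be the stopping times.

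\begin{corollary}\label{cor:cycles}
The states $X(T_k)$ are i.i.d.\ with law $\Pi$. The cycles $(X(t):T_k\le t<T_{k+1})$ form a stationary one-dependent sequence, with mean length at most $C\theta\ln(H\theta)$. For every joint state $y$,
\[
\E\sum_{T_k\le t<T_{k+1}}\one\{X(t)=y\}=\Pi(y)\,\E[T_{k+1}-T_k].
\]
\end{corollary}

\begin{IEEEproof}
By Theorem \ref{thm:main}, $X(T_{k+1})$ has law $\Pi$ given the history up to $T_k$. That history determines cycles $1,\dots,k-1$. Cycles $k+1,k+2,\dots$ depend on the past only through $X(T_{k+1})$. This proves the first two claims. The states at $T_k$ and $T_{k+1}$ have the same law, so the expected occupation measure of a cycle is invariant. It is therefore proportional to $\Pi$.
\end{IEEEproof}

The last identity is the analogue of Lemma 2 in \cite{GKL}.

As an example, take a route of $H$ two-state links, each of which changes state with probability $p<1/2$. A CLRMR cycle has mean length $2^H$. To compute $\beta$, we may take $v=(1,w)$ with $w\le1$, by symmetry. The best $u$ gives the value $\frac12(1+w)(p+\min\{1-p,p/w\})$, which is largest at $w=p/(1-p)$. So the shortest i.i.d.\ cycles have mean length exactly $(2-2p)^H$, even when $p$ is known. ESRC does not know $p$, and its cycles have mean length $O(p^{-1}\ln(H/p))$.

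\subsection{An exact reduction to memoryless rewards}

Consider a network in which every arm $\mathbf a$ uses at most $H$ edges, and let $\theta$ be the maximum over all edges. Playing an arm reveals the states of its edges. It also yields a reward in $[0,R_{\max}]$, drawn from an unknown law that depends on the arm and on the joint state of its edges. This includes the linear rewards of \cite{GKL}. It also includes end-to-end quantities that cannot be reconstructed from link samples taken at different times.

In the \emph{memoryless version} of this problem, all edges are redrawn from their stationary laws in every slot. Let $\phi$ be any policy for that version. In the restless problem, play the arm requested by $\phi$ until ESRC stops on its edges. Report the last slot to $\phi$, and repeat.

Let $\mathbf a^*$ be an arm with the largest stationary mean reward $\gamma^*$. Let $B(t)$ be the expected number of plays of other arms among the first $t$ plays of $\phi$ in the memoryless version. The single-action regret $\mathfrak R(t)$ is $t\gamma^*$ minus the expected reward in $t$ slots.

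\begin{corollary}
The sequence of requests and reports has exactly the same law as in the memoryless version. Each request takes at most $C\theta\ln(H\theta)$ slots in conditional expectation, and
\[
\mathfrak R(t)\le C\,R_{\max}\,\theta\ln(H\theta)\,\big(1+B(t)\big).
\]
\end{corollary}

\begin{IEEEproof}
The first two claims follow by applying Theorem \ref{thm:main} conditionally on the past. At most $t$ requests begin in $t$ slots, so at most $C\theta\ln(H\theta)B(t)$ slots are spent away from $\mathbf a^*$ on average. Each of these loses at most $R_{\max}$ against the policy that always plays $\mathbf a^*$. That policy falls short of $t\gamma^*$ by at most $R_{\max}\sum_{u\ge0}\min\{1,H2^{-\lfloor u/\theta\rfloor}\}\le CR_{\max}\theta\ln(2H)$.
\end{IEEEproof}

Error probabilities, confidence levels and unbiasedness therefore carry over from the memoryless version unchanged. For linear rewards with a unique best arm, the policy of \cite{GKJ} gives logarithmic regret with no factor $1/\Pi_{\min}$ and no knowledge of an eigenvalue gap. We do not claim that this regret bound is optimal, since linear rewards can also be learned edge by edge.

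\section{Conclusion}\label{sec:concl}

Unknown independent restless chains can be stopped together in exact equilibrium in time logarithmic in their number. The exponential cost of joint regeneration comes from requiring adjacent cycles to be independent, and it disappears when they are allowed to be one-dependent.

Our constants are very large and have not been optimized, so ESRC settles the order of the stopping time without being a practical protocol. For nonreversible chains we have matched the order $\log H$ but not the coefficient $\theta$. We also do not know the exact leading constant, even for two-state chains.

\end{document}
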